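\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Additive complexity of an accelerated regularized Newton method with a barrier regularization term for composite convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
{\bf Abstract.}
When a regularized Newton method (RNM) has to handle an $L^{1}$ term or constraints, its subproblem is no longer a linear system. Solving every subproblem by an interior-point method multiplies the iteration counts of the two methods. We show that these counts can be added instead. We minimize a convex function whose Hessian is Lipschitz continuous on the whole space, together with regularization terms and constraints described by a $\nu$-self-concordant barrier. Given a roughly centered interior point and bounds on the initial errors, the proposed RNM finds a feasible $\varepsilon$-optimal point by solving $\cO(\sqrt{\nu}\log(1/\varepsilon)+\varepsilon^{-2/7})$ linear systems in total. It evaluates the gradient and Hessian of the smooth function $\cO(\varepsilon^{-2/7})$ times, which is the optimal order in high dimension. For $L^{1}$ and elastic net regularization in $n$ variables, one has $\nu=2n$. We also prove additive bounds for H\"older continuous derivatives and for strongly convex functions.
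}

\section{Introduction} \label{sec:intro}
The subject of this paper is the convex optimization problem
\begin{align} \label{problem}
\mini_{v \in Q} \quad F(v) \coloneqq f(Ev) + \langle c, v \rangle,
\end{align}
where $f \colon \mathbb{R}^{n} \to \mathbb{R}$ is convex and differentiable, $E \in \mathbb{R}^{n \times m}$, $c \in \mathbb{R}^{m}$, and $Q \subset \mathbb{R}^{m}$ is a closed convex set with a $\nu$-self-concordant barrier $\phi$. This form covers smooth minimization over polytopes and spectrahedra. By means of epigraph variables, it also covers regularized problems such as the minimization of $f(x) + \rho \Vert x \Vert_{1}$.
\par
A regularized Newton method (RNM) repeatedly minimizes a quadratic model of $f$ plus a regularization term. If $\nabla^{2} f$ is Lipschitz continuous, both cubic~\cite{NePo06} and quadratic~\cite{Mi23,DoMiNe24} regularization give the global rate $\cO(k^{-2})$. For unconstrained problems, Yamakawa and Yamashita~\cite{YaYa24} extended this rate to the subproblem
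\begin{align} \label{grnm}
\mini_{d \in \mathbb{R}^{n}} \quad \langle \nabla f(x_{k}), d \rangle + \frac{1}{2} \langle \nabla^{2} f(x_{k}) d, d \rangle + \frac{\mu_{k}}{p} \Vert d \Vert^{p} + \rho_{k} \Vert d \Vert_{1}
\end{align}
with $p \in (1,3]$, and they asked for an accelerated version of their method.
\par
For $p=2$ and $\rho_{k}=0$, subproblem~\eqref{grnm} is one linear system. For $\rho_{k}>0$, it is a nonsmooth problem of Lasso type, and the iteration count does not reflect its cost. Subproblems of the same type arise in proximal Newton methods, where the $L^{1}$ term belongs to the objective. We study this composite setting and ask what the nonsmooth term costs when all work is counted in linear systems.
\par
If subproblems are free, the complexity is well understood. Nesterov~\cite{Ne08} obtained the rate $\cO(k^{-3})$. The method of Monteiro and Svaiter~\cite{MoSv13}, which allows composite objectives, solves $\cO(\varepsilon^{-2/7})$ subproblems up to a logarithmic factor. Later methods~\cite{KoGa22,CaHaJaJiSi22} avoid that factor, and the exponent $2/7$ cannot be improved~\cite{ArShSh19}. Non-Euclidean versions are given in~\cite{CoGuMa24}. Recently, Doikov~\cite{Do26} reached the rate $\cO(k^{-3})$ with one linear system per iteration for unconstrained problems. His extension to composite problems again requires a nonlinear subproblem at each iteration.
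\par
On the other hand, if $f$ is quadratic, interior-point methods solve~\eqref{problem} with $\cO(\sqrt{\nu}\log(1/\varepsilon))$ linear systems~\cite{NeNe94}. Using them as inner solvers therefore costs
\begin{align*}
\sqrt{\nu} \cdot \varepsilon^{-2/7}
\end{align*}
linear systems, up to logarithmic factors. The closest work in aim is that of Monteiro, Sicre, and Svaiter~\cite{MoSiSv15} on monotone variational inequalities. Their method solves only linear systems, and it alternates between following interior paths and taking extragradient steps. Barrier Newton steps also replace projections in online optimization~\cite{GaMh23}. We know of no earlier method for~\eqref{problem} in which the interior-point count and the optimal second-order count add up.
\par
We construct such a method. Suppose that the gradient of the quadratic model of $f$ has error at most $L \Vert x-y \Vert^{p-1}$ on all of $\mathbb{R}^{n}$, and that a roughly centered interior point of $Q$ is given. Let $R$ be a known bound on the initial distance to a solution, and let $\Lambda = \cO(\log(1/\varepsilon))$ be the logarithm defined in~\eqref{def:param}. Under these assumptions, stated precisely as (A1) and (A2) below, we prove the following.
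\begin{description}
\item[(i)] If $\nabla^{2} f$ is Lipschitz continuous ($p=3$), a feasible $\varepsilon$-optimal point is found with
\begin{align*}
\cO\left( \sqrt{\nu}\Lambda + (LR^{3}/\varepsilon)^{2/7} \right)
\end{align*}
linear systems and $\cO(\Lambda + (LR^{3}/\varepsilon)^{2/7})$ evaluations of $\nabla f$ and $\nabla^{2} f$.

\item[(ii)] For every $p \in (1,3]$, the same method needs $\cO(\sqrt{\nu}\Lambda + (LR^{p}/\varepsilon)^{2/(3p-2)})$ linear systems. This bound can be attained without knowing $p$ and $L$.

\item[(iii)] If $f$ is $\mu$-strongly convex, the number of linear systems is $\cO(\sqrt{\nu}\Lambda + (LR/\mu)^{2/7})$ for $p=3$, and $\cO((\sqrt{\nu}+\sqrt{L/\mu})\Lambda)$ for $p=2$.
\end{description}
Thus, up to an absolute constant, the nonsmooth terms and constraints of the entire run cost as much as one interior-point solve.
\par
The subproblem of the method has two regularization terms with different centers. A Euclidean term is centered at the momentum point, as usual. A barrier term is attached to the averaged iterate. The subproblem solutions may therefore lie far outside $Q$, and only their running average has to remain feasible. In contrast, accelerated interior gradient methods~\cite{AuTe06} apply the Bregman term to the momentum sequence and keep that sequence feasible.
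\par
Several other ingredients are borrowed. The extragradient correction comes from~\cite{MoSv13}, the damping of the momentum from~\cite{CaHaJaJiSi22}, and the reuse of one model for many inner steps from sliding methods~\cite{La16}. Errors of H\"older type are absorbed as in universal methods~\cite{Ne15}.
\par
Section~\ref{sec:preliminary} proves the inequality for barriers on which the analysis rests. Section~\ref{sec:method} states the method. Sections~\ref{sec:global} and~\ref{sec:linear} treat convex and strongly convex functions, respectively, and Section~\ref{sec:conclusion} discusses limitations. The appendices verify the examples and a remark on optimality.
\par
We write $\Vert \cdot \Vert$ for the Euclidean norm, $\Vert \cdot \Vert_{1}$ for the $L^{1}$ norm, and $\inte Q$ for the interior of $Q$. The optimal value of~\eqref{problem} is $F^{\ast}$. For $v \in \inte Q$, the local norm and its dual are $\Vert d \Vert_{v} \coloneqq \langle \nabla^{2}\phi(v) d, d \rangle^{1/2}$ and $\Vert s \Vert_{v}^{\ast} \coloneqq \langle \nabla^{2}\phi(v)^{-1} s, s \rangle^{1/2}$. Logarithms are natural unless a base is shown, and linear systems are solved exactly. In the theorems, $\cO(\cdot)$ hides only absolute constants.

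\section{Preliminaries} \label{sec:preliminary}
Throughout, $\inte Q \neq \emptyset$, and $\phi$ is a standard $\nu$-self-concordant barrier for $Q$ with $\nu \geq 1$ and positive definite Hessian. We need only the following classical properties; see~\cite{NeNe94} and~\cite[Chapter~5]{Ne18}. Let $v \in \inte Q$.
\begin{description}
\item[(B1)] If $\Vert d \Vert_{v} \leq r < 1$, then $v+d \in \inte Q$ and
\begin{align*}
\Vert \nabla\phi(v+d) - \nabla\phi(v) - \nabla^{2}\phi(v) d \Vert_{v+d}^{\ast} \leq \frac{r^{2}}{(1-r)^{2}}.
\end{align*}
\item[(B2)] If $u \in \inte Q$ and $t = \Vert u-v \Vert_{v}$, then $\phi(u) \geq \phi(v) + \langle \nabla\phi(v), u-v \rangle + t - \log(1+t)$.
\item[(B3)] If $u \in Q$, then $\langle \nabla\phi(v), u-v \rangle \leq \nu$.
\end{description}
By (B3), the derivative of $t \mapsto \phi(u+t(v-u))$ is at least $-\nu/t$ on $(0,1]$. Integration gives
\begin{align} \label{ineq:log}
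\phi(u+t(v-u)) \leq \phi(v) + \nu \log(1/t) \quad \forall u \in Q, ~ \forall t \in (0,1].
\end{align}
\par
Fix $\widehat{v} \in \inte Q$. For $v \in \inte Q$ and $s \in \mathbb{R}^{m}$, put
\begin{align} \label{def:B}
B(v,s) \coloneqq 1 + \phi(\widehat{v}) - \phi(v) - \langle s, \widehat{v}-v \rangle.
\end{align}
The vector $s$ will approximate $\nabla\phi(v)$, so that $B$ is a perturbed Bregman distance. The next proposition is a variant of the three-point identity~\cite{ChTe93}. It describes how $B$ changes when $v$ is averaged with an arbitrary point $u$.

\begin{proposition} \label{prop:barrier}
Let $v \in \inte Q$, $s \in \mathbb{R}^{m}$, and $\eta \coloneqq s - \nabla\phi(v)$.
\begin{description}
\item[{\rm (a)}] If $\Vert \eta \Vert_{v}^{\ast} \leq 1/2$, then $B(v,s) \geq 0$.
\item[{\rm (b)}] Let $u \in \mathbb{R}^{m}$, $\theta \in (0,1/2]$, and $d \coloneqq \theta(u-v)$. Suppose that $v^{+} \coloneqq v+d$ lies in $\inte Q$, and let $s^{+} \coloneqq \nabla\phi(v) + \nabla^{2}\phi(v) d$. Then
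\begin{align*}
B(v^{+},s^{+}) - B(v,s) \leq \langle s^{+}-s, u-\widehat{v} \rangle - \frac{\theta}{2} \Vert u-v \Vert_{v}^{2} + \langle \eta, u-v \rangle.
\end{align*}
\end{description}
\end{proposition}

\begin{proof}
With $t = \Vert \widehat{v}-v \Vert_{v}$, property (B2) gives $B(v,s) \geq 1 + t/2 - \log(1+t) \geq 3/2 - \log 2$. This proves (a).
\par
For (b), the definition of $B$ yields
\begin{align*}
B(v^{+},s^{+}) - B(v,s) = \left[ \phi(v) - \phi(v^{+}) + \langle s^{+}, d \rangle \right] + \langle s^{+}-s, v-\widehat{v} \rangle.
\end{align*}
By convexity of $\phi$, the bracket is at most $\langle s^{+} - \nabla\phi(v), d \rangle = \theta^{2} \Vert u-v \Vert_{v}^{2}$. Since $s^{+}-s = \theta \nabla^{2}\phi(v)(u-v) - \eta$, we also have
\begin{align*}
\langle s^{+}-s, v-\widehat{v} \rangle = \langle s^{+}-s, u-\widehat{v} \rangle - \theta \Vert u-v \Vert_{v}^{2} + \langle \eta, u-v \rangle.
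\end{align*}
The claim follows from $\theta^{2} - \theta \leq -\theta/2$.
\end{proof}

\begin{remark}
Item~{\rm (b)} does not require $u \in Q$. Its negative term will pay for every reduction of the step size that is needed to keep the average $v^{+}$ feasible.
\end{remark}

\section{An RNM with a barrier regularization term} \label{sec:method}
The method takes as input a point $v_{0} \in \inte Q$, a guess $z_{0} \in \mathbb{R}^{n}$, a tolerance $\varepsilon > 0$, positive bounds $R$, $D$, $\Delta$, and a modulus $\mu \geq 0$. Their meaning is fixed by (A1) and (A2) in Section~\ref{sec:global}. For each $y \in \mathbb{R}^{n}$, the method can evaluate $\nabla f(y)$ and a symmetric positive semidefinite matrix $H(y)$. The main case is $H(y) = \nabla^{2} f(y)$. Define
\begin{align} \label{def:param}
\Lambda \coloneqq \log \left( 8 \max \left\{ 1, \frac{\Delta}{\varepsilon}, \frac{D}{R} \right\} \right), \quad
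\bar{A} \coloneqq \frac{8R^{2}}{\varepsilon}, \quad
A_{0} \coloneqq e^{-\Lambda} \bar{A}.
\end{align}
\par
The step sizes are governed by a real number $N \geq \Lambda$ and a continuous function $\omega$ on $(0,\infty)$. We call the pair $(N,\omega)$ \emph{admissible} if
\begin{description}
\item[(W1)] $\omega(A) \geq N/\Lambda$ for all $A>0$;
\item[(W2)] $2^{-1/3} \leq \omega(A')/\omega(A) \leq 2^{1/3}$ whenever $A \leq A' \leq 2A$;
\item[(W3)] $\int_{A_{0}}^{2\bar{A}} \omega(A) A^{-1} \, dA \leq 11 N$.
\end{description}
Explicit choices are given in Theorems~\ref{th:global} and~\ref{th:linear}. For an admissible pair, set
\begin{align} \label{def:J}
J \coloneqq \left\lceil \frac{100 \sqrt{\nu} \Lambda}{N} \right\rceil, \quad
\tau \coloneqq \frac{R^{2}}{\nu \Lambda}, \quad
\sigma \coloneqq \frac{R^{2}}{NJ}.
\end{align}
\par
Iteration $k$ starts from a point $v_{k} \in \inte Q$, a vector $s_{k}$ close to $\nabla\phi(v_{k})$, a weight $A_{k}$, and a momentum point $z_{k} \in \mathbb{R}^{n}$. It first computes
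\begin{align} \label{def:outer}
\begin{gathered}
a_{k} \coloneqq \frac{A_{k}}{\omega(A_{k})}, \quad
\alpha_{k} \coloneqq \frac{a_{k}}{A_{k}+a_{k}}, \quad
\gamma_{k} \coloneqq 1 + \mu A_{k},
\\
y_{k} \coloneqq (1-\alpha_{k}) E v_{k} + \alpha_{k} z_{k}, \quad
g_{k} \coloneqq \nabla f(y_{k}), \quad
H_{k} \coloneqq H(y_{k}).
\end{gathered}
\end{align}
It then performs $J$ inner steps, which update a triple $(v,s,A)$ without evaluating $f$ again. For a trial value $\ell \in \{1,2,4,\ldots\}$, let
\begin{align*}
b \coloneqq \frac{a_{k}}{J\ell}, \quad \theta \coloneqq \frac{b}{A+b}, \quad \eta \coloneqq s - \nabla\phi(v).
\end{align*}
With the abbreviation $w = Eu - z_{k}$, the subproblem is
\begin{align} \label{subproblem}
\begin{aligned}
\mini_{u \in \mathbb{R}^{m}} \quad & b \left( \langle c,u \rangle + \langle g_{k}, w \rangle + \frac{\alpha_{k}}{2} \langle H_{k} w, w \rangle \right)
\\
& \quad + \frac{\gamma_{k}}{2J} \Vert w \Vert^{2} + \frac{\tau\theta}{2} \Vert u-v \Vert_{v}^{2} - \tau \langle \eta, u \rangle.
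\end{aligned}
\end{align}
This is an unconstrained strongly convex quadratic problem. Its solution is determined by the single linear system
\begin{align} \label{system}
b G_{k}(u) + \frac{\gamma_{k}}{J} E^{\top} w + \tau\theta \nabla^{2}\phi(v)(u-v) = \tau\eta,
\end{align}
where $G_{k}(u) \coloneqq c + E^{\top}(g_{k} + \alpha_{k} H_{k}(Eu-z_{k}))$ is a monotone affine map. The trial is accepted if
\begin{align} \label{test}
\cE \coloneqq \frac{\gamma_{k}}{J} \Vert w \Vert^{2} + \tau\theta \Vert u-v \Vert_{v}^{2} \leq \ell\sigma.
\end{align}
\par
We attach the index $j$ to the accepted quantities of the $j$-th inner step, and we suppress their dependence on $k$. After the inner steps, one more gradient corrects the momentum point:
\begin{align} \label{def:correction}
\begin{gathered}
\bar{a}_{k} \coloneqq \sum_{j=1}^{J} b_{j}, \quad
\bar{w}_{k} \coloneqq \frac{1}{\bar{a}_{k}} \sum_{j=1}^{J} b_{j} w_{j}, \quad
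\widetilde{x}_{k} \coloneqq y_{k} + \alpha_{k} \bar{w}_{k},
\\
\zeta_{k} \coloneqq \frac{\bar{a}_{k}}{\gamma_{k}} \left( \nabla f(\widetilde{x}_{k}) - g_{k} - \alpha_{k} H_{k} \bar{w}_{k} \right),
\\
z_{k}' \coloneqq z_{k} + \frac{1}{J} \sum_{j=1}^{J} w_{j} - \zeta_{k}, \quad
z_{k+1} \coloneqq \frac{\gamma_{k} z_{k}' + \mu \bar{a}_{k} \widetilde{x}_{k}}{\gamma_{k} + \mu \bar{a}_{k}}.
\end{gathered}
\end{align}

\begin{algorithm}[h] \caption{(RNM with barrier regularization)} \label{algo}
\begin{algorithmic}[1]
\State Choose an admissible pair $(N,\omega)$. Set $s_{0} \coloneqq \nabla\phi(v_{0})$ and $k \coloneqq 0$.
\While{$A_{k} < \bar{A}$}
\State Compute~\eqref{def:outer}, and set $(v,s,A) \leftarrow (v_{k},s_{k},A_{k})$.
\For{$j = 1, \ldots, J$}
\State Solve~\eqref{system} for $\ell = 1,2,4,\ldots$ until~\eqref{test} holds.
\State Set $d \coloneqq \theta(u-v)$.
\State Set $(v,s,A) \leftarrow (v+d, \, \nabla\phi(v) + \nabla^{2}\phi(v) d, \, A+b)$.
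\EndFor
\State Set $(v_{k+1},s_{k+1},A_{k+1}) \coloneqq (v,s,A)$.
\State Compute $z_{k+1}$ by~\eqref{def:correction}, and set $k \leftarrow k+1$.
\EndWhile
\State Return $v_{k}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The following formal calculation motivates the method and is not used in the proofs. For $\mu=0$, with $A$ as the time variable, Algorithm~{\rm \ref{algo}} imitates the system
\begin{align*}
z = E(v + A\dot{v}), \quad E^{\top} \dot{z} + \tau \nabla^{2}\phi(v) \dot{v} + \nabla F(v) = 0.
\end{align*}
This is an accelerated flow with Hessian-driven damping in the sense of~{\rm \cite{AlAtBoRe02}}, except that the damping uses the Hessian of the barrier. The flow dissipates an energy of order $R^{2}$ at a rate of at least $\tau A \Vert \dot{v} \Vert_{v}^{2}$. By the Cauchy--Schwarz inequality, the length of the whole trajectory in the local norm is $\cO((R^{2}\Lambda/\tau)^{1/2}) = \cO(\sqrt{\nu}\Lambda)$.
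\end{remark}

The next lemma shows that the algorithm is well defined. It also shows that $\cE$ is large whenever a trial has been rejected.

\begin{lemma} \label{lemma:inner}
Every inner step of Algorithm~{\rm \ref{algo}} ends after finitely many trials. At all times, $v \in \inte Q$, $\Vert \eta \Vert_{v}^{\ast} \leq 1/2$, and $A < 2\bar{A}$. Moreover:
\begin{description}
\item[{\rm (a)}] every trial satisfies $\theta \leq 1/2$ and $\sqrt{\tau/\theta} \, \Vert \eta \Vert_{v}^{\ast} \leq \sqrt{2\ell\sigma}/80$;
\item[{\rm (b)}] every accepted trial satisfies $\Vert d \Vert_{v} \leq 1/100$;
\item[{\rm (c)}] every accepted trial with $\ell \geq 2$ satisfies $\cE \geq \ell\sigma/17$.
\end{description}
\end{lemma}

\begin{proof}
Write $\omega_{k} \coloneqq \omega(A_{k})$. By (W1) and $N \geq \Lambda$, we have $a_{k} \leq A_{k}$. Each inner step increases $A$ by at most $a_{k}/J$. Hence every trial of iteration $k$ satisfies $b \leq A$ and $A_{k} \leq A+b \leq 2A_{k} < 2\bar{A}$. It follows that $\theta \leq 1/2$ and
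\begin{align} \label{ineq:theta}
\frac{1}{2\ell J \omega_{k}} \leq \theta \leq \frac{1}{\ell J \omega_{k}}.
\end{align}
Let $r_{k} \coloneqq (\sigma/(\tau J \omega_{k}))^{1/2}$. From (W1) and~\eqref{def:J}, we get $r_{k} \leq \sqrt{\nu}\Lambda/(NJ) \leq 1/100$. We prove by induction that each inner step of iteration $k$ starts with
\begin{align} \label{invariant}
v \in \inte Q, \quad \Vert \eta \Vert_{v}^{\ast} \leq r_{k}/80.
\end{align}
This is true initially because $\eta = 0$. Suppose that it holds at the start of some inner step. Then (a) follows from~\eqref{ineq:theta} and the definition of $r_{k}$.
\par
Put $\xi \coloneqq u-v$ and $w^{0} \coloneqq Ev - z_{k}$, so that $E\xi = w - w^{0}$. Take the inner product of~\eqref{system} with $\xi$. Since $\langle G_{k}(u), \xi \rangle \geq \langle G_{k}(v), \xi \rangle$, we obtain
\begin{align*}
\cE \leq \frac{\gamma_{k}}{J} \langle w, w^{0} \rangle + \tau \langle \eta, \xi \rangle - b \langle G_{k}(v), \xi \rangle.
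\end{align*}
Together with (a), this gives
\begin{align*}
\sqrt{\cE} \leq \sqrt{\frac{\gamma_{k}}{J}} \Vert w^{0} \Vert + \frac{\sqrt{2\ell\sigma}}{80} + \sqrt{\frac{b(A+b)}{\tau}} \Vert G_{k}(v) \Vert_{v}^{\ast}.
\end{align*}
The first and third terms stay bounded as $\ell \to \infty$. Thus~\eqref{test} holds for all large $\ell$, and the inner step ends.
\par
For the accepted trial, \eqref{test} and~\eqref{ineq:theta} give $\Vert d \Vert_{v}^{2} \leq \theta\ell\sigma/\tau \leq r_{k}^{2}$, which proves (b). By (B1), the new point lies in $\inte Q$, and the new vector $\eta$ has dual norm at most $r_{k}^{2}/(1-r_{k})^{2} \leq r_{k}/98$. Condition (W2) gives $r_{k} \leq 2^{1/6} r_{k+1}$, so $r_{k}/98 \leq \min\{r_{k}, r_{k+1}\}/80$. Hence~\eqref{invariant} holds at the next inner step, whether it belongs to iteration $k$ or to iteration $k+1$.
\par
It remains to prove (c). Mark the quantities of the rejected trial $\ell/2$ by primes. Then $b' = 2b$ and $\theta \leq \theta' \leq 2\theta$. Let $h \coloneqq u'-u$. Subtracting twice~\eqref{system} from its primed version yields
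\begin{align} \label{eq:difference}
\begin{aligned}
& 2b (G_{k}(u') - G_{k}(u)) + \frac{\gamma_{k}}{J} E^{\top} E h + \tau\theta' \nabla^{2}\phi(v) h
\\
& \qquad = \frac{\gamma_{k}}{J} E^{\top} w + \tau(2\theta-\theta') \nabla^{2}\phi(v) \xi - \tau\eta.
\end{aligned}
\end{align}
Equip $\mathbb{R}^{n} \times \mathbb{R}^{m}$ with the norm $|(x,y)| \coloneqq (\frac{\gamma_{k}}{J} \Vert x \Vert^{2} + \tau\theta' \Vert y \Vert_{v}^{2})^{1/2}$. Take the inner product of~\eqref{eq:difference} with $h$. By the monotonicity of $G_{k}$, the inequalities $0 \leq 2\theta-\theta' \leq \theta'$, and item~(a) for the trial $\ell/2$, we have
\begin{align*}
|(Eh,h)| \leq |(w,\xi)| + \sqrt{\tau/\theta'} \, \Vert \eta \Vert_{v}^{\ast} \leq |(w,\xi)| + \frac{\sqrt{\ell\sigma}}{80}.
\end{align*}
Furthermore, $|(w,\xi)|^{2} \leq 2\cE$ and $(w',\xi') = (w,\xi) + (Eh,h)$. As the trial $\ell/2$ was rejected,
\begin{align*}
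\sqrt{\ell\sigma/2} < \sqrt{\cE'} = |(w',\xi')| \leq 2\sqrt{2\cE} + \frac{\sqrt{\ell\sigma}}{80}.
\end{align*}
Since $(1/\sqrt{2} - 1/80)^{2}/8 > 1/17$, item~(c) follows.
\end{proof}

\section{Global convergence of Algorithm~\ref{algo}} \label{sec:global}
The analysis uses two assumptions.
\begin{description}
\item[(A1)] There exist $p \in (1,3]$ and $L \geq 0$ such that
\begin{align*}
\Vert \nabla f(x) - \nabla f(y) - H(y)(x-y) \Vert \leq L \Vert x-y \Vert^{p-1} \quad \forall x, y \in \mathbb{R}^{n}.
\end{align*}
\item[(A2)] The function $f - \frac{\mu}{2} \Vert \cdot \Vert^{2}$ is convex on $\mathbb{R}^{n}$, and problem~\eqref{problem} has an optimal solution $v^{\ast}$ such that
\begin{gather*}
\Vert z_{0} - Ev^{\ast} \Vert \leq R, \quad \Vert Ev_{0} - Ev^{\ast} \Vert \leq D, \quad F(v_{0}) - F^{\ast} \leq \Delta,
\\
\langle \nabla\phi(v_{0}), v_{0}-v^{\ast} \rangle \leq \nu.
\end{gather*}
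\end{description}
If $\nabla^{2} f$ is $2L$-Lipschitz continuous, then (A1) holds with $H = \nabla^{2} f$ and $p=3$, as in~\cite{YaYa24}. H\"older continuous Hessians correspond to $p \in (2,3)$. Lipschitz or H\"older continuous gradients correspond to $H=0$ and $p \leq 2$. The last inequality in (A2) is what we mean by a roughly centered point, and Examples~\ref{ex:l1} and~\ref{ex:bounded} show how to satisfy it. The bounds $D$ and $\Delta$ enter the complexity only through the logarithm $\Lambda$.
\par
Put $\beta_{k} \coloneqq R/\sqrt{N\gamma_{k}}$, so that $\gamma_{k}\beta_{k}^{2} = J\sigma$. The test~\eqref{test} and Jensen's inequality give
\begin{align} \label{ineq:w}
\Vert w_{j} \Vert^{2} \leq \ell_{j} \beta_{k}^{2}, \qquad
\Vert \bar{w}_{k} \Vert^{2} \leq \frac{1}{\bar{a}_{k}} \sum_{j=1}^{J} b_{j} \ell_{j} \beta_{k}^{2} = \frac{a_{k}}{\bar{a}_{k}} \beta_{k}^{2}.
\end{align}
Assumption (A1) is needed only to guarantee the computable inequality
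\begin{align} \label{ineq:zeta}
\Vert \zeta_{k} \Vert \leq \beta_{k}/1000.
\end{align}

\begin{lemma} \label{lemma:taylor}
Suppose that {\rm (A1)} holds. Then iteration $k$ satisfies~\eqref{ineq:zeta} provided that
\begin{align} \label{cond:omega}
1000 L R^{p-2} A_{k} \leq \omega(A_{k})^{p} N^{\frac{p}{2}-1} \gamma_{k}^{\frac{p}{2}}.
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda \coloneqq \bar{a}_{k}/a_{k} \in (0,1]$. By (A1), \eqref{ineq:w}, $p \leq 3$, and $\alpha_{k} \leq 1/\omega(A_{k})$,
\begin{align*}
\Vert \zeta_{k} \Vert \leq \frac{L a_{k}}{\gamma_{k}} (\alpha_{k}\beta_{k})^{p-1} \lambda^{\frac{3-p}{2}} \leq \frac{L A_{k} \beta_{k}^{p-2}}{\gamma_{k} \, \omega(A_{k})^{p}} \, \beta_{k}.
\end{align*}
By the definition of $\beta_{k}$ and~\eqref{cond:omega}, the last fraction is at most $1/1000$.
\end{proof}

Under (A2), we take $\widehat{v} \coloneqq v^{\ast} + e^{-\Lambda}(v_{0}-v^{\ast}) \in \inte Q$ in~\eqref{def:B}. Let $\widehat{x} \coloneqq E\widehat{v}$, and define
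\begin{align*}
\Phi_{k} \coloneqq A_{k} (F(v_{k}) - F(\widehat{v})) + \frac{\gamma_{k}}{2} \Vert z_{k} - \widehat{x} \Vert^{2} + \tau B(v_{k},s_{k}).
\end{align*}

\begin{lemma} \label{lemma:potential}
Suppose that {\rm (A2)} holds and that iteration $k$ satisfies~\eqref{ineq:zeta}. Then
\begin{align*}
\Phi_{k+1} - \Phi_{k} \leq \sum_{j=1}^{J} \left( \frac{\ell_{j}\sigma}{50} - \frac{\cE_{j}}{2} \right).
\end{align*}
\end{lemma}

\begin{proof}
Write $x_{k} \coloneqq Ev_{k}$, $\widetilde{g} \coloneqq \nabla f(\widetilde{x}_{k})$, and $\lambda \coloneqq \bar{a}_{k}/a_{k} \in (0,1]$. All sums run over $j = 1, \ldots, J$. We estimate the three parts of $\Phi_{k}$ in turn.
\par
An inner step replaces $Av$ by $Av + bu$. Hence
\begin{align} \label{eq:average}
A_{k+1} = A_{k} + \bar{a}_{k}, \qquad A_{k+1} v_{k+1} = A_{k} v_{k} + \sum_{j} b_{j} u_{j}.
\end{align}
Since $(A_{k}+a_{k}) \widetilde{x}_{k} = A_{k} x_{k} + a_{k}(z_{k} + \bar{w}_{k})$, it follows that
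\begin{align*}
A_{k+1} x_{k+1} = (1-\lambda) A_{k} x_{k} + \lambda (A_{k}+a_{k}) \widetilde{x}_{k}.
\end{align*}
The coefficients on the right are nonnegative and add up to $A_{k+1}$. Therefore,
\begin{align*}
A_{k+1} f(x_{k+1}) \leq (1-\lambda) A_{k} f(x_{k}) + \lambda (A_{k}+a_{k}) f(\widetilde{x}_{k}).
\end{align*}
The gradient inequality at $\widetilde{x}_{k}$, applied to $x_{k}$ and to $\widehat{x}$, gives
\begin{align*}
(A_{k}+a_{k}) f(\widetilde{x}_{k}) \leq {} & A_{k} f(x_{k}) + a_{k} f(\widehat{x})
\\
& + a_{k} \langle \widetilde{g}, z_{k} + \bar{w}_{k} - \widehat{x} \rangle - \frac{\mu a_{k}}{2} \Vert \widetilde{x}_{k} - \widehat{x} \Vert^{2}.
\end{align*}
Define
\begin{align*}
\Gamma \coloneqq A_{k+1}(F(v_{k+1}) - F(\widehat{v})) - A_{k}(F(v_{k}) - F(\widehat{v})) + \frac{\mu\bar{a}_{k}}{2} \Vert \widetilde{x}_{k} - \widehat{x} \Vert^{2}.
\end{align*}
The last two inequalities and~\eqref{eq:average} show that
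\begin{align} \label{ineq:Gamma1}
\Gamma \leq \bar{a}_{k} \langle \widetilde{g}, z_{k} + \bar{w}_{k} - \widehat{x} \rangle + \sum_{j} b_{j} \langle c, u_{j} - \widehat{v} \rangle.
\end{align}
By~\eqref{def:correction}, we have $\bar{a}_{k} \widetilde{g} = \bar{a}_{k}(g_{k} + \alpha_{k} H_{k} \bar{w}_{k}) + \gamma_{k} \zeta_{k}$. The function $w \mapsto \langle g_{k} + \alpha_{k} H_{k} w, z_{k} + w - \widehat{x} \rangle$ is convex, and $z_{k} + w_{j} - \widehat{x} = E(u_{j} - \widehat{v})$. Thus Jensen's inequality turns~\eqref{ineq:Gamma1} into
\begin{align*}
\Gamma \leq \gamma_{k} \langle \zeta_{k}, z_{k} + \bar{w}_{k} - \widehat{x} \rangle + \sum_{j} b_{j} \langle G_{k}(u_{j}), u_{j} - \widehat{v} \rangle.
\end{align*}
Let $\delta_{j}$ be the increment of $s$ in the $j$-th inner step. Equation~\eqref{system} says that $b_{j} G_{k}(u_{j}) = -\frac{\gamma_{k}}{J} E^{\top} w_{j} - \tau\delta_{j}$. With $W \coloneqq (\frac{1}{J} \sum_{j} \Vert w_{j} \Vert^{2})^{1/2}$, the definition of $z_{k}'$ now yields
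\begin{align} \label{ineq:Gamma2}
\Gamma \leq -\gamma_{k} \langle z_{k}' - z_{k}, z_{k} - \widehat{x} \rangle + \gamma_{k} \langle \zeta_{k}, \bar{w}_{k} \rangle - \gamma_{k} W^{2} - \tau \sum_{j} \langle \delta_{j}, u_{j} - \widehat{v} \rangle.
\end{align}
\par
Next, $\gamma_{k+1} = \gamma_{k} + \mu\bar{a}_{k}$. The convexity of the squared norm gives
\begin{align} \label{ineq:z}
\begin{aligned}
& \frac{\gamma_{k+1}}{2} \Vert z_{k+1} - \widehat{x} \Vert^{2} - \frac{\gamma_{k}}{2} \Vert z_{k} - \widehat{x} \Vert^{2} - \frac{\mu\bar{a}_{k}}{2} \Vert \widetilde{x}_{k} - \widehat{x} \Vert^{2}
\\
& \qquad \leq \gamma_{k} \langle z_{k}' - z_{k}, z_{k} - \widehat{x} \rangle + \frac{\gamma_{k}}{2} \Vert z_{k}' - z_{k} \Vert^{2}.
\end{aligned}
\end{align}
\par
Finally, consider the barrier part. For an accepted trial, Lemma~\ref{lemma:inner}(a) and~\eqref{test} imply
\begin{align*}
\tau \langle \eta, u-v \rangle \leq \sqrt{\tau/\theta} \, \Vert \eta \Vert_{v}^{\ast} \sqrt{\cE} \leq \frac{\sqrt{2}}{80} \ell\sigma.
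\end{align*}
The terms $\tau\theta \Vert u-v \Vert_{v}^{2}$ of the $J$ inner steps add up to $\sum_{j} \cE_{j} - \gamma_{k} W^{2}$. Summing Proposition~\ref{prop:barrier}(b) over these steps, we get
\begin{align} \label{ineq:B}
\begin{aligned}
& \tau B(v_{k+1},s_{k+1}) - \tau B(v_{k},s_{k})
\\
& \qquad \leq \tau \sum_{j} \langle \delta_{j}, u_{j} - \widehat{v} \rangle - \frac{1}{2} \sum_{j} \cE_{j} + \frac{\gamma_{k}}{2} W^{2} + \frac{\sqrt{2}}{80} \sigma \sum_{j} \ell_{j}.
\end{aligned}
\end{align}
\par
Add \eqref{ineq:Gamma2}, \eqref{ineq:z}, and~\eqref{ineq:B}, and use $\Vert z_{k}' - z_{k} \Vert \leq W + \Vert \zeta_{k} \Vert$. The result is
\begin{align*}
\Phi_{k+1} - \Phi_{k} \leq -\frac{1}{2} \sum_{j} \cE_{j} + \frac{\sqrt{2}}{80} \sigma \sum_{j} \ell_{j} + \gamma_{k} \Vert \zeta_{k} \Vert \left( W + \Vert \bar{w}_{k} \Vert + \frac{\Vert \zeta_{k} \Vert}{2} \right).
\end{align*}
Let $\bar{\ell} \coloneqq \frac{1}{J} \sum_{j} \ell_{j} \geq 1$. The ratio $a_{k}/\bar{a}_{k}$ is the harmonic mean of the $\ell_{j}$, so it is at most $\bar{\ell}$. By~\eqref{ineq:w}, both $W$ and $\Vert \bar{w}_{k} \Vert$ are then at most $\beta_{k} \bar{\ell}^{1/2}$. In view of~\eqref{ineq:zeta}, the last term above is at most $0.0021 \gamma_{k} \beta_{k}^{2} \bar{\ell} = 0.0021 \sigma \sum_{j} \ell_{j}$. Since $\sqrt{2}/80 + 0.0021 < 1/50$, the proof is complete.
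\end{proof}

The two lemmas on $\cE$ combine into a bound on all the work, including the rejected trials.

\begin{proposition} \label{prop:count}
Suppose that {\rm (A2)} holds, that $(N,\omega)$ is admissible, and that every iteration satisfies~\eqref{ineq:zeta}. Then Algorithm~{\rm \ref{algo}} stops after at most $413N$ iterations and solves at most $800NJ \leq 800(N + 100\sqrt{\nu}\Lambda)$ linear systems. It returns a point $v \in \inte Q$ with $F(v) - F^{\ast} \leq \varepsilon$.
\end{proposition}

\begin{proof}
Call an inner step \emph{full} if its accepted value is $\ell=1$, and \emph{damped} otherwise. A full step of iteration $k$ increases $A$ by $a_{k}/J$ inside the interval $[A_{k}, 2A_{k}]$. On this interval, (W2) gives $\omega(A)/A \geq 2^{-4/3}/a_{k}$. The step therefore contributes at least $2^{-4/3}/J$ to the integral in (W3). Hence there are at most $2^{4/3} \cdot 11 NJ \leq 28NJ$ full steps.
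\par
We now bound $\Phi_{0}$. By~\eqref{def:param}, we have $A_{0}\Delta \leq R^{2}$, $\Lambda \geq \log 8 > 2$, and
\begin{align*}
\Vert z_{0} - \widehat{x} \Vert \leq R + e^{-\Lambda} D \leq 9R/8.
\end{align*}
From~\eqref{ineq:log} and (A2), we obtain $B(v_{0},s_{0}) \leq 1 + \nu\Lambda + \nu \leq 2\nu\Lambda$. Consequently,
\begin{align*}
\Phi_{0} \leq R^{2} + \frac{81}{128} R^{2} + 2R^{2} \leq 4R^{2}.
\end{align*}
On the other hand, convexity gives $F(\widehat{v}) - F^{\ast} \leq e^{-\Lambda}\Delta \leq R^{2}/\bar{A}$. Since $A_{k} < 2\bar{A}$, Proposition~\ref{prop:barrier}(a) shows that
\begin{align*}
\Phi_{k} \geq A_{k}(F(v_{k}) - F^{\ast}) - 2R^{2}.
\end{align*}
\par
In Lemma~\ref{lemma:potential}, a full step contributes at most $\sigma/50$, so all full steps together contribute less than $R^{2}$. By Lemma~\ref{lemma:inner}(c), a damped step contributes at most $(\frac{1}{50} - \frac{1}{34}) \ell\sigma \leq -\ell\sigma/110$. Let $S_{k}$ be the sum of the accepted values $\ell$ over all damped steps of iterations $0, \ldots, k-1$. Then
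\begin{align} \label{ineq:main}
A_{k}(F(v_{k}) - F^{\ast}) + \frac{\sigma S_{k}}{110} \leq 7R^{2}.
\end{align}
The first term is nonnegative because $v_{k} \in Q$. Thus $S_{k} \leq 770NJ$ for every $k$.
\par
It follows that there are at most $385NJ$ damped steps and at most $413NJ$ inner steps in all. Each iteration has exactly $J$ inner steps, so the algorithm stops after at most $413N$ iterations. An inner step solves $1 + \log_{2} \ell \leq \ell$ linear systems, and so the total is at most $28NJ + 770NJ$. At termination $A_{k} \geq 8R^{2}/\varepsilon$, and~\eqref{ineq:main} gives $F(v_{k}) - F^{\ast} \leq \varepsilon$.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{th:global}
Suppose that {\rm (A1)} and {\rm (A2)} hold with $\mu=0$. Let
\begin{align} \label{def:schedule}
K \coloneqq \left( \frac{8000 L R^{p}}{\varepsilon} \right)^{\frac{2}{3p-2}}, \qquad
\omega(A) \coloneqq N \max \left\{ \frac{1}{\Lambda}, \left( \frac{A}{\bar{A}} \right)^{\frac{1}{3}} \right\}.
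\end{align}
For every $N \geq \max\{\Lambda, K\}$, the hypotheses of Proposition~{\rm \ref{prop:count}} are satisfied. In particular, with $N = \max\{\Lambda,K\}$, Algorithm~{\rm \ref{algo}} returns $v \in \inte Q$ with $F(v) - F^{\ast} \leq \varepsilon$ after solving
\begin{align*}
\cO \left( \sqrt{\nu} \Lambda + \left( \frac{LR^{p}}{\varepsilon} \right)^{\frac{2}{3p-2}} \right)
\end{align*}
linear systems. It evaluates $\nabla f$ and $H$ at most $\cO(\Lambda + (LR^{p}/\varepsilon)^{2/(3p-2)})$ times.
\end{theorem}

\begin{proof}
Conditions (W1) and (W2) are immediate. Since $\Lambda \geq 3\log 2$,
\begin{align*}
\int_{A_{0}}^{2\bar{A}} \frac{\omega(A)}{A} \, dA \leq N \frac{\Lambda + \log 2}{\Lambda} + 3 \cdot 2^{1/3} N \leq \frac{4}{3} N + 4N.
\end{align*}
Thus the pair is admissible for every $N \geq \Lambda$. Each iteration has $A_{k} < \bar{A}$ and $\gamma_{k} = 1$. Using $p \leq 3$ and $N \geq K$, we find
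\begin{align*}
\omega(A_{k})^{p} N^{\frac{p}{2}-1} \geq N^{\frac{3p-2}{2}} \frac{A_{k}}{\bar{A}} \geq \frac{8000 L R^{p}}{\varepsilon} \cdot \frac{\varepsilon A_{k}}{8R^{2}} = 1000 L R^{p-2} A_{k}.
\end{align*}
Lemma~\ref{lemma:taylor} gives~\eqref{ineq:zeta}, and Proposition~\ref{prop:count} applies. Each iteration evaluates $\nabla f$ twice and $H$ once.
\end{proof}

The function $\omega$ in~\eqref{def:schedule} depends on $p$ and $L$ only through $N$. These constants can therefore be dispensed with.

\begin{corollary} \label{cor:universal}
Suppose that {\rm (A1)} and {\rm (A2)} hold with $\mu=0$. Run Algorithm~{\rm \ref{algo}} with $\omega$ from~\eqref{def:schedule} and $N = 2^{i} \cdot 100\sqrt{\nu}\Lambda$ for $i = 0,1,2,\ldots$. Abort a run as soon as~\eqref{ineq:zeta} fails or it requests more than $800N$ linear systems. The first run that is not aborted returns $v \in \inte Q$ with $F(v) - F^{\ast} \leq \varepsilon$. The total number of linear systems is $\cO(\sqrt{\nu}\Lambda + (LR^{p}/\varepsilon)^{2/(3p-2)})$.
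\end{corollary}

\begin{proof}
All these pairs are admissible and have $J=1$. A run that is not aborted gives the required accuracy by Proposition~\ref{prop:count}. By Theorem~\ref{th:global}, no run with $N \geq K$ is aborted. The last value of $N$ is thus at most $\max\{100\sqrt{\nu}\Lambda, 2K\}$, and the budgets $800N$ form a geometric sequence.
\end{proof}

We give two settings in which (A2) is easy to satisfy. The details are checked in Appendix~\ref{app:examples}.

\begin{example}[$L^{1}$ and elastic net regularization] \label{ex:l1}
Let $\rho>0$, and let $x^{\ast}$ minimize $f(x) + \rho \Vert x \Vert_{1}$ with $\Vert x_{0} - x^{\ast} \Vert \leq R$. A quadratic penalty can be included in $f$. Take $v = (x,t)$, $Ev = x$, $\langle c,v \rangle = \rho \sum_{i} t_{i}$, and
\begin{align*}
Q = \{ (x,t) ; \, |x_{i}| \leq t_{i} ~ \forall i \}, \quad \phi(x,t) = -\sum_{i=1}^{n} \log(t_{i}^{2} - x_{i}^{2}), \quad \nu = 2n.
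\end{align*}
Then {\rm (A2)} holds with $z_{0} = x_{0}$, $v_{0} = (x_{0},t_{0})$, $t_{0,i} = |x_{0,i}| + R$, $D = R$, and $\Delta = (\Vert \nabla f(x_{0}) \Vert + 2\rho n) R$. Each system~\eqref{system} reduces to an $n \times n$ system whose matrix is $H_{k}$ plus a positive diagonal matrix. For $p=3$, the problem is solved with $\cO(\sqrt{n}\Lambda + (LR^{3}/\varepsilon)^{2/7})$ such regularized Newton systems.
\end{example}

\begin{example}[Bounded feasible sets] \label{ex:bounded}
Let $E=I$ and $c=0$, and let $Q$ have diameter at most $D$. For instance, $Q$ may be defined by $\nu$ linear inequalities or by a linear matrix inequality of order $\nu$. Let $z_{0}$ be within distance $R$ of a solution, and let $v_{0}$ be an approximate analytic center with $\Vert \nabla\phi(v_{0}) \Vert_{v_{0}}^{\ast} \leq 1/8$. Then {\rm (A2)} holds for any positive $\Delta \geq D \Vert \nabla f(v_{0}) \Vert$. Theorem~{\rm \ref{th:global}} is of interest here even for $H=0$ and $p=2$. The accelerated gradient method requires $\cO(\sqrt{LR^{2}/\varepsilon})$ projections onto $Q$, whereas Algorithm~{\rm \ref{algo}} requires $\cO(\sqrt{\nu}\Lambda + \sqrt{LR^{2}/\varepsilon})$ linear systems and no projection.
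\end{example}

\begin{remark} \label{rem:optimal}
Consider the two terms in Theorem~{\rm \ref{th:global}} for $p=3$. In sufficiently high dimension, every deterministic method needs $\Omega((LR^{3}/\varepsilon)^{2/7})$ evaluations of $(f, \nabla f, \nabla^{2} f)$ in the worst case, even without constraints~{\rm \cite{ArShSh19}}. Unconstrained problems fit into~\eqref{problem} when $Q$ is a ball and $\nu=1$. Hence the number of evaluations is optimal up to the additive term $\Lambda$. The term $\sqrt{\nu}\Lambda$ is the classical bound for linear objectives. It is unavoidable for methods whose steps are short in the local norm, as ours are; see~{\rm \cite{NeTo02}} and Appendix~{\rm \ref{app:short}}. We do not claim that this term is necessary for other methods.
\end{remark}

\section{Linear convergence of Algorithm~\ref{algo}} \label{sec:linear}
We now let $\mu>0$. This is the case for the elastic net $\rho \Vert x \Vert_{1} + \frac{\mu}{2} \Vert x \Vert^{2}$ once its quadratic part is included in $f$. It is enough to change the pair $(N,\omega)$.

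\begin{theorem} \label{th:linear}
Suppose that {\rm (A1)} and {\rm (A2)} hold with $\mu>0$. In each of the following cases, Algorithm~{\rm \ref{algo}} returns $v \in \inte Q$ with $F(v) - F^{\ast} \leq \varepsilon$ after $\cO(N)$ evaluations of $\nabla f$ and $H$.
\begin{description}
\item[{\rm (a)}] Let $p=3$ and
\begin{align*}
N \coloneqq \max \left\{ \Lambda, \left( \frac{1000LR}{\mu} \right)^{\frac{2}{7}} \right\}, \quad
\omega(A) \coloneqq N \max \left\{ \frac{1}{\Lambda}, \frac{(\mu A)^{1/3}}{\sqrt{1+\mu A}} \right\}.
\end{align*}
Then the number of linear systems is $\cO(\sqrt{\nu}\Lambda + (LR/\mu)^{2/7})$.

\item[{\rm (b)}] Let $p=2$, $N \coloneqq \Lambda \max\{ 1, \sqrt{1000L/\mu} \}$, and $\omega(A) \coloneqq N/\Lambda$. Then the number of linear systems is $\cO((\sqrt{\nu} + \sqrt{L/\mu})\Lambda)$.
\end{description}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:taylor} and Proposition~\ref{prop:count}, it suffices to check admissibility and~\eqref{cond:omega}.
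\par
In case (a), condition (W1) is clear. Let $\chi(t) \coloneqq t^{1/3}/\sqrt{1+t}$. We have $t\chi'(t)/\chi(t) \in [-1/6, 1/3]$, which implies (W2). Moreover,
\begin{align*}
\int_{0}^{\infty} \frac{\chi(t)}{t} \, dt \leq \int_{0}^{1} t^{-2/3} \, dt + \int_{1}^{\infty} t^{-7/6} \, dt = 9.
\end{align*}
The integral in (W3) is therefore at most $\frac{4}{3}N + 9N \leq 11N$. Condition~\eqref{cond:omega} follows from
\begin{align*}
\omega(A_{k})^{3} N^{1/2} \gamma_{k}^{3/2} \geq N^{7/2} \mu A_{k} \geq 1000 L R A_{k}.
\end{align*}
\par
In case (b), the function $\omega$ is constant and the integral in (W3) is at most $\frac{4}{3}N$. Thus the pair is admissible. Finally, $\omega(A_{k})^{2} \gamma_{k} \geq (1000L/\mu) \mu A_{k}$, which is~\eqref{cond:omega}.
\end{proof}

\section{Concluding remarks} \label{sec:conclusion}
Attaching a barrier regularization term to the averaged iterate of an accelerated RNM makes every subproblem a linear system. Under (A1) and (A2), the total number of these systems is bounded, up to a constant, by the sum of the interior-point bound and the optimal bound for smooth minimization.
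\par
The result has limitations. The derivatives of $f$ are evaluated at points that may be infeasible, which is why (A1) is imposed on the whole space. The $L^{1}$ term is part of the objective rather than a penalty on the step as in~\eqref{grnm}, and the iterates are in general not sparse. We do not prove superlinear convergence, and the absolute constants were chosen to simplify the proofs. It remains open whether the same additive bound holds when the constraints themselves are general convex functions with Lipschitz continuous Hessians.

\appendix

\section{} \label{app:examples}
This appendix verifies the claims of Examples~\ref{ex:l1} and~\ref{ex:bounded}.
\par
In Example~\ref{ex:l1}, the point $v^{\ast} = (x^{\ast},t^{\ast})$ with $t_{i}^{\ast} = |x_{i}^{\ast}|$ is optimal. Every $v = (x,t) \in Q$ satisfies $f(x) + \rho \Vert x \Vert_{1} \leq F(v)$, so an $\varepsilon$-optimal $v$ gives an $\varepsilon$-optimal $x$. By convexity,
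\begin{align*}
F(v_{0}) - F^{\ast} \leq \Vert \nabla f(x_{0}) \Vert R + \rho\sqrt{n} R + \rho n R \leq \Delta.
\end{align*}
For each $i$, the bound $|x_{0,i} - x_{i}^{\ast}| \leq R$ implies
\begin{align*}
|2x_{0,i} - x_{i}^{\ast}| \leq |x_{0,i}| + R \leq 2t_{0,i} - t_{i}^{\ast}.
\end{align*}
Hence $2v_{0} - v^{\ast} \in Q$, and (B3) gives $\langle \nabla\phi(v_{0}), v_{0} - v^{\ast} \rangle \leq \nu$. The matrix of~\eqref{system} is
\begin{align*}
E^{\top} \left( b\alpha_{k} H_{k} + \frac{\gamma_{k}}{J} I \right) E + \tau\theta \nabla^{2}\phi(v).
\end{align*}
Here $\nabla^{2}\phi(v)$ consists of positive definite $2 \times 2$ blocks, one for each pair $(x_{i},t_{i})$. Eliminating the variables $t_{i}$ and dividing by $b\alpha_{k}$ leaves $H_{k}$ plus a positive diagonal matrix.
\par
In Example~\ref{ex:bounded}, only the last inequality of (A2) needs a proof. Let $t \coloneqq \Vert v^{\ast} - v_{0} \Vert_{v_{0}}$. It suffices to show that $t \leq 8\nu$, so we may assume $t>1$. Put $h \coloneqq (v^{\ast} - v_{0})/t$. Then $v_{0} + h \in \inte Q$, and convexity and (B2) give
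\begin{align*}
\langle \nabla\phi(v_{0}+h), h \rangle \geq \phi(v_{0}+h) - \phi(v_{0}) \geq -\frac{1}{8} + 1 - \log 2 > \frac{1}{6}.
\end{align*}
Property (B3) at $v_{0}+h$ with $u = v^{\ast}$ now yields $(t-1)/6 \leq \nu$. Thus $t \leq 7\nu$.

\section{} \label{app:short}
For completeness, we recall the standard reason why short steps force the term $\sqrt{\nu}\Lambda$ discussed in Remark~\ref{rem:optimal}. Let $Q = [0,1]^{m}$, $\phi(v) = -\sum_{i} \log(v_{i}(1-v_{i}))$, $\nu = 2m$, and $F(v) = \sum_{i} v_{i}$. Start at the center of $Q$, so that $\Delta = m/2$. A step $d$ with $\Vert d \Vert_{v} \leq 1/2$ satisfies $\sum_{i} (d_{i}/v_{i})^{2} \leq 1/4$. It therefore decreases $\sum_{i} \log v_{i}$ by at most $2\sum_{i} |d_{i}|/v_{i} \leq \sqrt{m}$. If $F(v) \leq \varepsilon$, the inequality of arithmetic and geometric means gives $\sum_{i} \log v_{i} \leq m \log(\varepsilon/m)$. Hence at least $\sqrt{m} \log(\Delta/\varepsilon)$ such steps are needed.

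\end{document}
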